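# Spanning Trees, Stability and a Short Proof of Topological Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuci et al. (2025) bound the worst-case generalization error of a stable random set by two topological quantities, its weighted lifetime sum and its positive magnitude. Their proof passes through Rademacher complexity and then treats the two quantities separately. For the lifetime sum, it relies on covering and packing estimates from earlier work. We give one short, self-contained proof of both bounds. Its main step is a telescoping sum along a minimum spanning tree, which turns the lifetime sum into the total weight of a union bound. The proof needs no symmetrization, covering or packing, and Hoeffding's lemma is its only concentration result. Under the same assumptions, it gives smaller constants and removes a divisibility condition.

## 1 Introduction

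Let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss and $\mu_z$ a distribution on a data space $\mathcal Z$. For a sample $T=(t_1,\dots,t_m)$, the population risk and the generalization error of a parameter $w$ are

$$
\mathcal R(w):=\mathbb E_{z\sim\mu_z}[\ell(w,z)],\qquad G_T(w):=\mathcal R(w)-\frac1m\sum_{i=1}^m\ell(w,t_i).
$$

A learning algorithm receives a dataset $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and independent randomness $U$. It returns a nonempty closed set $\mathcal W_{S,U}\subset\mathbb R^d$, such as the set of iterates of a stochastic optimizer. Writing $G_T(\mathcal W):=\sup_{w\in\mathcal W}G_T(w)$, we wish to bound the *worst-case generalization error* $G_S(\mathcal W_{S,U})$.

Several works control this error through the geometry of $\mathcal W_{S,U}$. Şimşekli et al. (2020), Birdal et al. (2021) and Dupuis et al. (2023) use fractal dimensions. For finite sets, Andreeva et al. (2024) use the $\alpha$-weighted lifetime sum $\mathbf E^\alpha$ and the positive magnitude $\mathbf{PMag}$, together with a mutual information term.

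Tuci et al. (2025) replace that term by a stability parameter $\beta_n$. Their main theorem (their Theorem 4.4) concerns an almost surely finite, $\beta_n$-stable random set and a loss in $[0,B]$ that is $L_{S,U}$-Lipschitz on it. If $\beta_n^{-2/3}$ is an integer dividing $n$, it states that, for all $\alpha\in(0,1]$ and $\lambda>0$,

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le\beta_n^{1/3}\Big(2+2B+2B\,\mathbb E\Big[\sqrt{2\log\big(1+K_{n,\alpha}\mathbf E^\alpha(\mathcal W_{S,U})\big)}\Big]\Big),\tag{1}
$$

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le\beta_n^{1/3}\Big(2+\lambda B+\frac{2B}{\lambda}\,\mathbb E\big[\log\mathbf{PMag}(s(\lambda)\cdot\mathcal W_{S,U})\big]\Big),\tag{2}
$$

where $K_{n,\alpha}:=2(2L_{S,U}\sqrt n/B)^\alpha$ and $s(\lambda):=\lambda L_{S,U}\beta_n^{-1/3}/B$.

Their proof first combines block resampling with symmetrization, using three independent datasets, to reach a Rademacher complexity. For (1), it then quotes an estimate from Andreeva et al. (2024), which rests on three more steps:

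1. discretization on a net, followed by Massart's lemma;
2. a comparison of covering and packing numbers (Lemma B.11 there);
3. a geometric lemma bounding packing numbers by lifetime sums (Lemma B.12 there).

For (2), it uses a separate exponential moment argument. The survey of Leroux et al. (2026) also reaches lifetime sums through covering numbers, and we know of no shorter proof in the literature.

**Contributions.** We prove (1) and (2) by a single argument.

- We replace the three steps above by a one-line inequality, summed along a path in a spanning tree (Lemma 3.3).
- We apply this inequality directly to the generalization error, so that symmetrization is unnecessary. Both bounds then follow from the same estimate, with smaller constants (Theorem 4.3).
- As a by-product, we show that (2) holds with the ordinary magnitude in place of the positive magnitude (Corollary 4.4).

We keep the block resampling idea of Tuci et al. (2025) and the use of weightings by Andreeva et al. (2024), and we prove what we need of both. The complete proof of the main theorem is in Appendices A.1–A.3.

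## 2 Technical Background

This section recalls the notions appearing in (1) and (2). As in Tuci et al. (2025), the maps and suprema that we integrate are assumed measurable.

**Random set stability.** A *data-dependent selection* is a deterministic map $\omega$ with $\omega(\mathcal W_{S,U},S')\in\mathcal W_{S,U}$ almost surely, for $S'\in\mathcal Z^n$. The framework includes a selection $\omega_0$ such that $\omega_0(\mathcal W_{S,U},S')$ almost surely maximizes $G_{S'}$ over $\mathcal W_{S,U}$.

**Assumption 2.1** (Random set stability; Tuci et al., 2025). *For each integer $j\ge1$ and each data-dependent selection $\omega$, there is a map $\omega'$ with the following properties. First, $\omega'(\mathcal W_{S,U},w)\in\mathcal W_{S,U}$ for all $S,U,w$. Second, whenever $S,S'\in\mathcal Z^n$ differ in $j$ entries, the points $w=\omega(\mathcal W_{S,U},S)$ and $w'=\omega'(\mathcal W_{S',U},w)$ satisfy*

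$$
\mathbb E_U\big[|\ell(w,z)-\ell(w',z)|\big]\le j\beta_n\qquad\text{for all }z\in\mathcal Z.
$$

**Topological complexities.** Let $\mathcal W\subset\mathbb R^d$ be finite and nonempty.

**Definition 2.2** (Weighted lifetime sum). *Go through the pairs of points of $\mathcal W$ in nondecreasing order of distance, and keep a pair as an edge if it joins two different connected components. The kept edges form a spanning tree $\mathcal T$. Set*

$$
\mathbf E^\alpha(\mathcal W):=\sum_{\{a,b\}\in\mathcal T}\|a-b\|^\alpha.
$$

This is Kruskal's construction of a minimum spanning tree. Its edge lengths are the scales at which components merge, counted with multiplicity. They are therefore the degree-zero persistence lifetimes by which Tuci et al. (2025) define $\mathbf E^\alpha$.

**Definition 2.3** (Magnitude and positive magnitude). *For $s>0$, let $Z(a,b):=e^{-s\|a-b\|}$ for $a,b\in\mathcal W$. The weighting of $\mathcal W$ at scale $s$ is the solution $\gamma$ of $Z\gamma=\mathbf 1$. Set*

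$$
\mathbf{Mag}(s\cdot\mathcal W):=\sum_{b\in\mathcal W}\gamma(b),\qquad\mathbf{PMag}(s\cdot\mathcal W):=\sum_{b\in\mathcal W}\gamma(b)_+ .
$$

The weighting exists and is unique because $Z$ is positive definite (Leinster, 2013). For $s=0$, we take $\gamma$ to be a unit point mass, so that both quantities equal $1$.

**Hoeffding's lemma.** If $Y$ is centered and takes values in an interval of length $c$, then $\mathbb E[e^{uY}]\le e^{u^2c^2/8}$ for every real $u$ (Hoeffding, 1963).

## 3 Main Theoretical Results

The proof has two ingredients. The first makes the random set independent of the sample on which it is evaluated. The second is deterministic and contains all the geometry.

### 3.1 Decoupling a stable random set

**Lemma 3.1.** *Under Assumption 2.1, let $J\in\{1,\dots,n\}$ and let $T\sim\mu_z^{\otimes J}$ be independent of $(S,U)$. Then*

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le2J\beta_n+\mathbb E[G_T(\mathcal W_{S,U})].
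$$

This is the resampling step of Tuci et al. (2025), who trace the splitting into blocks to Dupuis et al. (2023). We stop before their symmetrization. We also average over all blocks of size $J$ instead of a partition, so $J$ need not divide $n$.

### 3.2 A weighted union bound for Lipschitz functions

The classical maximal inequality starts from $\max e^f\le\sum e^f$ (see Boucheron et al., 2013, Section 2.5). When $f$ is Lipschitz, nearby points need not each receive full weight in this sum.

**Definition 3.2.** *Let $\mathcal W\subset\mathbb R^d$ be finite and nonempty, and let $s\ge0$. Weights $\nu:\mathcal W\to[0,\infty)$ are $s$-dominating if every $s$-Lipschitz function $f:\mathcal W\to\mathbb R$ satisfies*

$$
\max_{a\in\mathcal W}e^{f(a)}\le\sum_{b\in\mathcal W}\nu(b)\,e^{f(b)}.
$$

*Their mass is $|\nu|:=\sum_b\nu(b)$.*

Taking $f=0$ shows that $|\nu|\ge1$. Our key lemma expresses both topological complexities as masses of dominating weights.

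**Lemma 3.3.** *Let $\mathcal W\subset\mathbb R^d$ be finite and nonempty, $s\ge0$ and $\alpha\in(0,1]$. Then $\mathcal W$ carries*

*(i) $s$-dominating weights of mass $1+s^\alpha\mathbf E^\alpha(\mathcal W)$;*

*(ii) $s$-dominating weights of mass $\mathbf{PMag}(s\cdot\mathcal W)$.*

For (i), we root the tree $\mathcal T$ and give the root weight $1$. Every other vertex gets weight $(s\rho)^\alpha$, where $\rho$ is its distance to its parent.

**Relation to earlier work.** Part (ii) is the observation behind the magnitude bound of Andreeva et al. (2024). Part (i) is an exponential analogue of the spanning tree union bound of Hunter (1976) and Worsley (1982). Related edge sums appear in the formula for the magnitude of a tree (Leinster, 2013; see Bouafia, 2026, Proposition 5). The existence of weights as in (i) could also be deduced from the theory of maximum diversity, using the subadditivity proved by Aishwarya et al. (2025). What we add is the direct construction and its use in proving (1).

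## 4 Applications

We now combine the two lemmas to bound the worst-case generalization error.

**Assumptions.** The remaining hypotheses are those of Tuci et al. (2025).

**Assumption 4.1.** *For all $S$, $U$ and $z$, the function $\ell(\cdot,z)$ is $L_{S,U}$-Lipschitz on $\mathcal W_{S,U}$, where $L_{S,U}$ is a measurable function of $(S,U)$.*

**Assumption 4.2.** *The loss takes values in $[0,B]$ for some $B>0$.*

### 4.1 Topological bounds

**Theorem 4.3.** *Let Assumptions 2.1, 4.1 and 4.2 hold, and let $\mathcal W_{S,U}$ be almost surely finite. Fix $J\in\{1,\dots,n\}$ and put $\kappa:=2L_{S,U}\sqrt J/B$. For all $\alpha\in(0,1]$ and $\lambda>0$,*

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le2J\beta_n+\frac{B}{2\sqrt J}\Big(1+\mathbb E\Big[\sqrt{2\log\big(1+\kappa^\alpha\mathbf E^\alpha(\mathcal W_{S,U})\big)}\Big]\Big),\tag{3}
$$

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le2J\beta_n+\frac{B}{\sqrt J}\Big(\frac{\lambda}{16}+\frac2\lambda\,\mathbb E\Big[\log\mathbf{PMag}\Big(\frac{\lambda\kappa}{2}\cdot\mathcal W_{S,U}\Big)\Big]\Big).\tag{4}
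$$

*In particular, (1) and (2) hold whenever $\beta_n^{-2/3}\in\{1,\dots,n\}$.*

At $J=\beta_n^{-2/3}$, the two coefficients $2B$ in (1) become $B/2$, and the term $\lambda B$ in (2) becomes $\lambda B/16$.

### 4.2 Further consequences

The results of this subsection are not used in the proof of Theorem 4.3. The positive part in $\mathbf{PMag}$ is there because a weighting can have negative entries. A different choice of dominating weights makes it unnecessary.

**Corollary 4.4** (Ordinary magnitude). *Inequality (4), and hence (2), remains true with $\mathbf{Mag}\le\mathbf{PMag}$ in place of $\mathbf{PMag}$.*

The Rademacher and covering bounds of Tuci et al. (2025, Lemma 3.4 and Theorem B.2) also follow. For independent uniform signs $\epsilon_i$, write $\mathbf{Rad}_T(\mathcal W):=\mathbb E_\epsilon[\sup_{w\in\mathcal W}\frac1J\sum_{i=1}^J\epsilon_i\ell(w,t_i)]$. Let $N_\delta(\mathcal W)$ be the least number of balls of radius $\delta$, centered in $\mathcal W$, that cover $\mathcal W$.

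**Corollary 4.5** (Recovering Rademacher and covering bounds). *In the setting of Lemma 3.1,*

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le2J\beta_n+2\,\mathbb E[\mathbf{Rad}_T(\mathcal W_{S,U})].
$$

*If Assumptions 4.1 and 4.2 also hold and $\mathcal W_{S,U}$ is almost surely bounded, then*

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le2J\beta_n+\mathbb E\bigg[\inf_{\delta>0}\bigg(2\delta L_{S,U}+B\sqrt{\frac{\log N_\delta(\mathcal W_{S,U})}{2J}}\bigg)\bigg].
$$

Their box-counting dimension bound is discussed in Remark A.1.

## 5 Concluding Remarks

Weighted lifetime sums and positive magnitude bound the generalization error for the same reason: each gives the mass of a weighted union bound that is valid for all Lipschitz functions. Once stability has decoupled the set from the sample, one exponential moment estimate proves both bounds.

**Limitations & future work.** Like the original theorem, our result holds in expectation and has order $\beta_n^{1/3}$, up to the complexity term. We do not address whether this exponent is optimal. The weights must also be fixed before the evaluation sample is drawn, so the proof as written does not cover pseudometrics that depend on that sample.

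## Appendix A: Omitted Proofs

Sections A.1–A.3 prove the main theorem. Sections A.4 and A.5 prove the two corollaries.

### A.1 Proof of Lemma 3.1

Let $w:=\omega_0(\mathcal W_{S,U},S)$. Then $G_S(\mathcal W_{S,U})=G_S(w)$ is the average of $G_{S_I}(w)$ over all subsets $I\subset\{1,\dots,n\}$ of size $J$, where $S_I:=(z_i)_{i\in I}$. It therefore suffices to bound $\mathbb E[G_{S_I}(w)]$ for each such $I$.

Obtain $S'$ from $S$ by redrawing the entries in $I$ independently. The two datasets differ in some number $j\le J$ of entries. Let $w'\in\mathcal W_{S',U}$ be the point given by Assumption 2.1 for $\omega_0$ and this $j$, with $w':=w$ if $j=0$. Given $(S,S')$, we have $\mathbb E_U|\ell(w,z)-\ell(w',z)|\le J\beta_n$ for every $z$. Averaging this once over $z\sim\mu_z$ and once over the entries of $S_I$ gives

$$
\mathbb E[G_{S_I}(w)]\le2J\beta_n+\mathbb E[G_{S_I}(w')]\le2J\beta_n+\mathbb E[G_{S_I}(\mathcal W_{S',U})].
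$$

Finally, $(S',U,S_I)$ has the same law as $(S,U,T)$. ∎

### A.2 Proof of Lemma 3.3

Let $f$ be $s$-Lipschitz and let $a\in\mathcal W$.

**(i)** Root $\mathcal T$ at any vertex $r$ and set $\nu(r):=1$. For $b\ne r$ with parent $b^-$, set $x_b:=s\|b-b^-\|$ and $\nu(b):=x_b^\alpha$. Each edge is counted once, so $|\nu|=1+s^\alpha\mathbf E^\alpha(\mathcal W)$. Since $f(b^-)\ge f(b)-x_b$ and $1-e^{-x}\le\min(1,x)\le x^\alpha$ for $x\ge0$,

$$
e^{f(b)}-e^{f(b^-)}\le(1-e^{-x_b})\,e^{f(b)}\le\nu(b)\,e^{f(b)}.
$$

Sum this over the vertices $b\ne r$ on the path from $r$ to $a$. The left side telescopes to $e^{f(a)}-e^{f(r)}$, and the right side is at most $\sum_{b\in\mathcal W\setminus\{r\}}\nu(b)e^{f(b)}$. Hence $\nu$ is $s$-dominating.

**(ii)** Take $\nu:=\gamma_+$, which has mass $\mathbf{PMag}(s\cdot\mathcal W)$. Since $Z\gamma=\mathbf 1$ and $f(a)-s\|a-b\|\le f(b)$,

$$
e^{f(a)}=\sum_b\gamma(b)\,e^{f(a)-s\|a-b\|}\le\sum_b\gamma(b)_+\,e^{f(b)}.\qquad∎
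$$

### A.3 Proof of Theorem 4.3

Let $T$ be as in Lemma 3.1. Condition on $(S,U)$, so that $\mathcal W:=\mathcal W_{S,U}$ and $\kappa$ are fixed, and define

$$
X(w):=\frac{\sqrt J}{B}\,G_T(w),\qquad M:=\mathbb E_T\Big[\max_{w\in\mathcal W}X(w)\Big].
$$

Lemma 3.1 reads $\mathbb E[G_S(\mathcal W_{S,U})]\le2J\beta_n+\frac{B}{\sqrt J}\mathbb E[M]$, so it remains to bound $M$.

By Assumption 4.1, $X$ is $\kappa$-Lipschitz on $\mathcal W$ for every $T$. By Assumption 4.2, each $X(w)$ is a sum of $J$ independent centered variables, each lying in an interval of length $J^{-1/2}$. Let $u>0$ and let $\nu$ be $u\kappa$-dominating, with neither depending on $T$. Jensen's inequality, domination and Hoeffding's lemma give, in turn,

$$
e^{uM}\le\mathbb E_T\Big[\max_{w\in\mathcal W}e^{uX(w)}\Big]\le\sum_{w\in\mathcal W}\nu(w)\,\mathbb E_T\big[e^{uX(w)}\big]\le|\nu|\,e^{u^2/8}.
$$

Therefore

$$
M\le\frac{\log|\nu|}{u}+\frac u8.\tag{5}
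$$

**Lifetime sum bound.** Put $H:=\log(1+\kappa^\alpha\mathbf E^\alpha(\mathcal W))$ and $u:=1+\sqrt{8H}$. Since $u\ge1$ and $\alpha\le1$, the weights of Lemma 3.3(i) have mass $1+(u\kappa)^\alpha\mathbf E^\alpha(\mathcal W)\le ue^H$. By (5),

$$
M\le\frac{\log u}{u}+\frac Hu+\frac u8\le\frac1e+\sqrt{\frac H8}+\Big(\frac18+\sqrt{\frac H8}\Big)\le\frac{1+\sqrt{2H}}{2}.
$$

This proves (3).

**Positive magnitude bound.** Taking $u:=\lambda/2$ and the weights of Lemma 3.3(ii) in (5) proves (4).

**The original statement.** For $J=\beta_n^{-2/3}\le n$, we have $J\beta_n=J^{-1/2}=\beta_n^{1/3}$, $\kappa^\alpha\le K_{n,\alpha}$ and $\lambda\kappa/2=s(\lambda)$. Thus (3) and (4) imply (1) and (2) term by term. ∎

### A.4 Proof of Corollary 4.4

By (5), it suffices to find $s$-dominating weights of mass at most $\mathbf{Mag}(s\cdot\mathcal W)$. For $s=0$, a unit point mass works. For $s>0$, we use the diversity-maximizing distribution (Leinster and Meckes, 2016; Leinster and Roff, 2021), and we reprove the two known properties that we need.

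Let $p$ minimize $p^\top Zp$ over probability vectors on $\mathcal W$, and let $q>0$ be the minimum. The derivative at $p$ towards the point mass at $a$ is $2((Zp)(a)-q)$, which must be nonnegative. Hence $\nu:=p/q$ satisfies $Z\nu\ge\mathbf 1$. For every $s$-Lipschitz $f$, it follows that

$$
e^{f(a)}\le\sum_b\nu(b)\,e^{f(a)-s\|a-b\|}\le\sum_b\nu(b)\,e^{f(b)}.
$$

The Cauchy–Schwarz inequality for the positive definite matrix $Z$ gives

$$
1=(p^\top Z\gamma)^2\le q\,\gamma^\top Z\gamma=q\,\mathbf{Mag}(s\cdot\mathcal W).
$$

Thus $|\nu|=1/q\le\mathbf{Mag}(s\cdot\mathcal W)$. ∎

### A.5 Proof of Corollary 4.5

Apply Lemma 3.1, condition on $(S,U)$ and write $\mathcal W:=\mathcal W_{S,U}$. The first claim follows from the symmetrization inequality for a fixed set, $\mathbb E_T[G_T(\mathcal W)]\le2\,\mathbb E_T[\mathbf{Rad}_T(\mathcal W)]$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2).

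For the second claim, let $\mathcal N\subset\mathcal W$ be the set of centers of a minimal $\delta$-cover. Then $G_T(\mathcal W)\le2\delta L_{S,U}+G_T(\mathcal N)$. Unit weights on $\mathcal N$ are dominating at every scale. Applying (5) to $\mathcal N$ and taking the infimum over $u>0$ gives

$$
\mathbb E_T[G_T(\mathcal N)]\le B\sqrt{\frac{\log N_\delta(\mathcal W)}{2J}}.
$$

Take the infimum over $\delta$ and integrate over $(S,U)$. ∎

**Remark A.1** (The dimension bound). For bounded random sets, under the same three assumptions and with $\beta_n^{-2/3}$ dividing $n$, Theorem 4.3 of Tuci et al. (2025) asserts that for all sufficiently small $\delta>0$,

$$
\mathbb E[G_S(\mathcal W_{S,U})]\le2\,\mathbb E\Big[\frac Bn+\delta L_{S,U}+\beta_n^{1/3}\Big(1+B\sqrt{4\,\overline{\dim}_{\mathrm B}(\mathcal W_{S,U})\log(1/\delta)}\Big)\Big],
$$

where $\overline{\dim}_{\mathrm B}$ is the upper box-counting dimension. If this dimension is positive with positive probability, the assertion is immediate: the left side is at most $B$, while the right side diverges as $\delta\to0$.

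If the dimension vanishes almost surely, the assertion can fail. Take $n=100$, $\mu_z$ uniform on $\{1,\dots,200\}$, the constant set $\mathcal W=\{0,1\}^{200}$ and the loss $\ell(w,z)=\min(1,|w_z|)$. The assumptions hold with $B=L_{S,U}=1$ and $\beta_n=10^{-3}$. The indicator vector of the unobserved points has generalization error at least $1/2$, whereas the right side equals $0.22+2\delta$. For this reason, Corollary 4.5 is stated with covering numbers.
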